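# FRUGAL Revisited: A Short Convergence Proof for Momentum on a Changing Subspace

Claude

*Autonomous unpublished manuscript*

## Abstract

FRUGAL (Zmushko et al., 2025) saves optimizer memory by keeping momentum on a changing set of coordinates and running SGD on the others. Its convergence proof uses three lemmas, two propositions, and a Lyapunov function containing every past step. We replace them with one elementary lemma about a *two-term* Lyapunov function. The original theorem is stated for two update rules that are presented as equivalent, although they differ. For the rule analyzed in the original proof, we obtain a stronger theorem: the SGD rate holds with an absolute constant, for a wider range of step sizes, and with no dependence on how coordinates are selected. For the other rule, the same lemma gives the stated bound with a constant depending only on the momentum weight, provided that the selection is independent of the samples. Two examples show that neither qualification can be removed.

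## 1. Introduction

Optimizer states account for much of the memory used in training large models. FRUGAL keeps them only on a *state-full* subspace, which changes during training, and updates the complementary *state-free* subspace without them. The main theorem of Zmushko et al. (2025) bounds the average squared gradient norm when the two optimizers are SGD with momentum (SGDM) and SGD.

The original proof treats momentum as an estimate of the current gradient. It bounds the variance and the bias of this estimate, tracks the last reset of each coordinate, and absorbs the bias using an infinite sequence of Lyapunov coefficients.

We never compare the momentum with the gradient. Our observation is that *the error in the descent inequality and the growth of the squared momentum are bounded by the same quantity*. Adding the two bounds and applying the AM–GM inequality once gives a telescoping sum.

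**Contributions.**

- We prove Theorem E.7 of Zmushko et al., the form of their main theorem that their proof addresses, in a stronger form (Theorem 4.2). The whole argument is Lemma A.1 and one substitution.
- A second substitution proves their Theorem 5.2, which concerns a different update, with a constant depending only on the momentum weight $\beta$ (Theorem 4.3).
- We show that Theorem 5.2 is false with an absolute constant, and also false if the coordinates may be chosen using past samples (Section 3). A supplementary argument gives the optimal order of its constant, $(1-\beta)^{-1/2}$ (Appendix B).

## 2. Related work

**SGD with momentum.** The proof of Zmushko et al. adapts that of Liu et al. (2020). Both use the auxiliary sequence of Ghadimi et al. (2015), and our proof of Theorem 4.2 uses the same sequence as Zmushko et al. Other analyses are available when all coordinates share one momentum parameter. Defazio (2020) uses a three-term Lyapunov function that evaluates the objective at two points. Wang and Yurtsever (2026) combine the auxiliary sequence with a separate bound on the momentum. Fatkhullin et al. (2023, Appendix J) give a simplified proof whose noise term, of order $(1-\beta)\sigma^2$, does not vanish with the step size at fixed $\beta$.

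**Error feedback.** The closest technique to ours is that of Karimireddy et al. (2019) and Stich and Karimireddy (2019). We take from it the idea of controlling the unapplied part of the update by a contraction. Indeed, update (3) below is error feedback with the compressor $I-\beta P_{i+1}$. Those analyses bound the accumulated error separately from the descent. Lemma A.1 does both in one step, covers all of FRUGAL's step sizes, and permits the weights needed for update (2). A Lyapunov function of similar shape appears for strongly convex problems in Berg Thomsen et al. (2026).

**Effective step sizes.** Our weights for update (2) solve the recursion that relates momentum to primal averaging (Sebbouh et al., 2020; Defazio, 2020, Theorem 1). We solve it coordinatewise and backward in time, which keeps the weights bounded. Romano et al. (2026) also work with the total weight that a gradient eventually receives.

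**Momentum on a subspace.** Nguyen and Nguyen (2025) prove a high-probability bound for a fixed subspace. Yang et al. (2026) treat subspace switching for a multi-stage method with a boundary correction. We know of no other proof of the FRUGAL theorem.

## 3. Analysis and Motivation

### 3.1. Two update rules

Let $f:\mathbb R^d\to\mathbb R$ be $L$-smooth with minimum $f^*$. Fix $x^1$, a step size $\alpha>0$ and $\beta\in[0,1)$. Let $\tilde g^i$ be an unbiased estimate of $g^i=\nabla f(x^i)$ with variance at most $\sigma^2$. Write $P_i$ for the coordinate projection onto the momentum set $J_i\subseteq[d]$.

FRUGAL's momentum is $\tilde m^i=(1-\beta)v^i$, where

$$
v^0=0,\qquad v^i=\beta P_iv^{i-1}+\tilde g^i. \tag{1}
$$

In this notation, Algorithms 2 and 3 of Zmushko et al. are, respectively,

$$
x^{i+1}=x^i-\alpha(I-\beta P_i)\,v^i, \tag{2}
$$

$$
x^{i+1}=x^i-\alpha(I-\beta P_{i+1})\,v^i. \tag{3}
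$$

They agree when the set is fixed. When a coordinate leaves the set, (2) **discards** its remaining momentum, whereas (3) **flushes** it into the iterate.

Put $\Delta=f(x^1)-f^*$ and $G_k=\frac1k\sum_{i=1}^k\mathbb E\|g^i\|^2$. The original theorem says that the step size condition

$$
\alpha\le\frac{1-\beta}{L(4-\beta+\beta^2)} \tag{4}
$$

implies

$$
G_k\le C\left(\frac{\Delta}{k\alpha}+L\alpha\sigma^2\Bigl(1+\frac{\hat p^k_{\max}(1-\bar p^k_{\min})\beta}{1-\beta}\Bigr)\right). \tag{5}
$$

Here $C$ is the constant hidden in the original $\mathcal O(\cdot)$. The number $\hat p^k_{\max}$ is the largest conditional probability of selecting a coordinate in the first $k$ steps, and $\bar p^k_{\min}$ is the time average of the smallest one.

Their Theorem 5.2 asserts (5) for update (2), and their Theorem E.7 asserts it for update (3). Their proof treats (3). The next two examples show how much can be true for (2), and they are not used in our convergence proofs.

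### 3.2. Discarding momentum forces $C$ to depend on $\beta$

Take $d=1$, $f(x)=\sin x$, $x^1=0$ and exact gradients. Then $L=\Delta=1$, and $\sigma$ may be arbitrarily small. For an integer $n\ge2$, set

$$
\beta=1-n^{-2},\qquad \alpha=\frac1{4n^2},\qquad k=2n^3,
$$

so that (4) holds. Let $J_i=\emptyset$ if $i\equiv1\pmod n$, and $J_i=\{1\}$ otherwise.

Since $|g^i|\le1$, we have $|v^i|\le n$. In each period of $n$ steps, update (2) moves by at most $\alpha$ on the first step and by at most $\alpha/n$ on each of the others. There are $2n^2$ periods, so $|x^i|\le 4n^2\alpha=1$ throughout. Hence $G_k\ge\cos^2 1>1/4$, while $\Delta/(k\alpha)=2/n$.

*For update (2), inequality (5) therefore requires $C\ge n/8=\frac18(1-\beta)^{-1/2}$.*

### 3.3. Discarding momentum adaptively creates a bias

Take $d=1$, $f(x)=x^2/2$, $\beta=1/2$ and $\tilde g^i=x^i+\zeta^i$, where the $\zeta^i$ are independent uniform signs. Let $J_i=\{1\}$ if $i$ is even and $\zeta^{i-1}=1$, and let $J_i=\emptyset$ otherwise.

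Suppose an odd step starts at $x$. If its sign is $-1$, the following step subtracts, on average, $\alpha$ times $(1-\alpha)x+\alpha$. If its sign is $+1$, the following step subtracts, on average, $\alpha$ times $\frac12((1-\alpha)x-\alpha)+\frac14(x+1)$. Thus $\mu_t=\mathbb E x^{2t+1}$ satisfies

$$
\mu_{t+1}=\mu_t-\frac\alpha8\bigl((15-6\alpha)\mu_t+1+2\alpha\bigr).
$$

Under (4), $\mu_t\to-(1+2\alpha)/(15-6\alpha)<-1/15$, so $\liminf_k G_k\ge1/450$. The right side of (5) is at most $2C\alpha+o(1)$, which is smaller when $\alpha$ is small.

*For update (2), no constant works for all sample-dependent sets, even at fixed $\beta$.* For this update we therefore take the sets, which the original algorithm lists among its inputs, to be independent of the samples.

## 4. Theoretical Results

### 4.1. Notation and Preliminaries

Let $\mathbb E_i$ denote expectation given the history before the $i$-th sample is drawn. This history includes $J_1,\dots,J_i$ and determines $x^i$. The following conditions follow from Assumption 5.1 of Zmushko et al.

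**Assumption 4.1.**

1. **Smoothness:** $\nabla f$ is $L$-Lipschitz, and $f\ge f^*$.
2. **Unbiasedness:** $\mathbb E_i\tilde g^i=g^i$.
3. **Bounded variance:** $\mathbb E_i\|\tilde g^i-g^i\|^2\le\sigma^2$.

By induction, the iterates and buffers have finite second moments. We use the standard consequence of smoothness,

$$
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2.
$$

Define

$$
\theta=\frac{(1+\beta)L\alpha}{2(1-\beta)}.
$$

Condition (4) gives $\theta\le1/4$, because $(4-\beta+\beta^2)-2(1+\beta)=(1-\beta)(2-\beta)\ge0$.

### 4.2. Convergence of the two updates

**Theorem 4.2 (flushed momentum).** *Let Assumption 4.1 hold and let $\theta<1$. For any sets $J_i$, possibly chosen using past samples, update (3) satisfies*

$$
G_k\le\frac1{1-\theta}\left(\frac{\Delta}{k\alpha}+\frac{1+\beta}2L\alpha\sigma^2\right).
$$

*In particular, (4) implies (5) with $C=4/3$.*

**Theorem 4.3 (discarded momentum).** *Let Assumption 4.1 and (4) hold, and let the sequence $(J_i)$ be independent of the samples. Let $p_-,p_+\in[0,1]$ be constants with*

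$$
p_-\le\Pr[j\in J_i\mid J_1,\dots,J_{i-1}]\le p_+\qquad(i\le k,\ j\in[d]).
$$

*Then update (2) satisfies*

$$
G_k\le\kappa\left(\frac{2\Delta}{k\alpha}+8L\alpha\sigma^2\right),\qquad \kappa=1+\frac{p_+(1-p_-)\beta}{1-\beta}.
$$

*The choice $p_-=0$, $p_+=1$ is always allowed and gives (5) with $C=8/(1-\beta)$.*

Both proofs are in Appendix A. Theorem 4.2 removes the selection probabilities from (5), and with them the worst-case factor $1/(1-\beta)$ in the noise term. At $\beta=0$ it is the SGD bound of Ghadimi and Lan (2013), on the full range $\alpha<2/L$.

In Theorem 4.3, both SGD ($p_+=0$) and SGDM ($p_-=1$) have $\kappa=1$. If coordinates are sampled independently with a fixed probability, $\kappa$ is exactly the factor in (5). It now multiplies the first term as well, and Section 3.2 shows that this term cannot have an absolute constant in general.

## 5. Conclusion

The convergence of FRUGAL follows from a one-step inequality for the objective at an auxiliary point plus the squared norm of the unapplied momentum. Flushing the momentum preserves the SGD rate under every selection rule. Discarding it reweights the gradients, which costs a factor depending only on $\beta$ when the selection is independent of the samples.

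## A. Convergence Theory

In the following lemma, $\alpha\beta r^i$ is the part of the past updates still to be applied, and $W_i$ is the total weight given to $\tilde g^i$. Theorem 4.2 needs only $W_i=I$ and $w=1$.

**Lemma A.1.** *Let Assumption 4.1 hold, and let $W_i$ be deterministic diagonal matrices with entries in $[0,w]$. Let $r^i$ be determined by the history before the $i$-th sample, with $r^1=0$. Put $z^i=x^i-\alpha\beta r^i$ and suppose that, for $i\le k$,*

$$
z^{i+1}=z^i-\alpha W_i\tilde g^i,\qquad \|r^{i+1}\|\le\|\beta r^i+W_i\tilde g^i\|. \tag{6}
$$

*Then*

$$
\frac{1-w\theta}{k}\sum_{i=1}^k\mathbb E\langle g^i,W_ig^i\rangle\le\frac{\Delta}{k\alpha}+\frac{1+\beta}2w^2L\alpha\sigma^2.
$$

*Proof.* Fix $i$, and put

$$
h=W_ig^i,\qquad D=2\beta\|r^i\|\|h\|+\|h\|^2+w^2\sigma^2.
$$

The vector $W_i\tilde g^i$ has conditional mean $h$ and conditional variance at most $w^2\sigma^2$. Also $\|\nabla f(z^i)-g^i\|\le L\alpha\beta\|r^i\|$. Smoothness and (6) therefore give

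$$
\begin{aligned}
\mathbb E_if(z^{i+1})&\le f(z^i)-\alpha\langle g^i,h\rangle+\tfrac12L\alpha^2D,\\
\mathbb E_i\|r^{i+1}\|^2&\le\beta^2\|r^i\|^2+D.
\end{aligned}
$$

Hence the Lyapunov function $\Phi^i=f(z^i)-f^*+\frac12L\alpha^2\beta\|r^i\|^2$ satisfies

$$
\mathbb E_i\Phi^{i+1}-\Phi^i\le-\alpha\langle g^i,h\rangle+\frac{1+\beta}2L\alpha^2\Bigl[D-\beta(1-\beta)\|r^i\|^2\Bigr].
$$

By AM–GM, $2\|r^i\|\|h\|\le(1-\beta)\|r^i\|^2+\|h\|^2/(1-\beta)$, so the bracket is at most $\|h\|^2/(1-\beta)+w^2\sigma^2$. Since $\|h\|^2\le w\langle g^i,h\rangle$, we obtain

$$
\mathbb E_i\Phi^{i+1}-\Phi^i\le-\alpha(1-w\theta)\langle g^i,h\rangle+\frac{1+\beta}2w^2L\alpha^2\sigma^2.
$$

Take expectations, sum over $i\le k$, and use $\Phi^1=\Delta$ and $\Phi^{k+1}\ge0$. ∎

### A.1. Convergence of update (3)

*Proof of Theorem 4.2.* Take $W_i=I$ and $r^i=P_iv^{i-1}$. Then $v^i=\beta r^i+\tilde g^i$ and $\|r^{i+1}\|\le\|v^i\|$. By (3),

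$$
z^{i+1}=x^i-\alpha v^i=z^i-\alpha\tilde g^i.
$$

So (6) holds, and Lemma A.1 with $w=1$ is the claim. ∎

### A.2. Convergence of update (2)

*Proof of Theorem 4.3.* Condition on the whole sequence of sets. By independence, Assumption 4.1 still holds. The first $k$ steps do not use $P_{k+1}$, so set $P_{k+1}=T_{k+1}=I$. For $i=k,\dots,1$, define the diagonal matrices

$$
T_i=(1-\beta)I+\beta P_{i+1}T_{i+1},\qquad W_i=T_i+\beta(I-P_i),
$$

and put $r^i=P_iT_iv^{i-1}$ for $i\le k+1$. Since $T_i$ is a convex combination of $I$ and $P_{i+1}T_{i+1}$, backward induction gives

$$
(1-\beta)I\preceq T_i\preceq I,\qquad 0\preceq P_{i+1}T_{i+1}\preceq T_i\preceq W_i\preceq2I.
$$

In particular, $\|r^{i+1}\|\le\|W_iv^i\|$. Expanding $v^i$ on the left and $W_i$ on the right gives

$$
\beta r^i+W_i\tilde g^i=W_iv^i=(I-\beta P_i)v^i+\beta r^{i+1}.
$$

By (2), it follows that $z^{i+1}=x^i-\alpha W_iv^i=z^i-\alpha W_i\tilde g^i$, so (6) holds. Apply Lemma A.1 with $w=2$ and $\theta\le1/4$, and average over the sets:

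$$
\frac1k\sum_{i=1}^k\mathbb E\langle g^i,W_ig^i\rangle\le\frac{2\Delta}{k\alpha}+8L\alpha\sigma^2. \tag{7}
$$

As $W_i\succeq(1-\beta)I$, this already proves (5) with $C=8/(1-\beta)$.

To obtain $\kappa$, let $\tau=(1-\beta)/(1-\beta p_-)\le1$, so that $\tau=1-\beta+\beta p_-\tau$. Backward induction from $T_k=I$ gives $\mathbb E[T_i\mid J_1,\dots,J_i]\succeq\tau I$. Since $W_i\succeq I-P_i+P_iT_i$,

$$
\mathbb E[W_i\mid J_1,\dots,J_{i-1}]\succeq(1-p_++p_+\tau)I\succeq\frac{I}{1-p_++p_+/\tau}=\frac I\kappa,
$$

where the second step compares an arithmetic mean with a harmonic mean. Given $J_1,\dots,J_{i-1}$, the vector $g^i$ depends only on the samples and $W_i$ only on the remaining sets, so they are conditionally independent. The left side of (7) is therefore at least $G_k/\kappa$. ∎

## B. The optimal constant for update (2)

This section is not needed for either theorem. It shows that the lower bound of Section 3.2 has the right order.

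**Proposition B.1.** *Under the hypotheses of Theorem 4.3,*

$$
G_k\le\frac{260}{\sqrt{1-\beta}}\left(\frac\Delta{k\alpha}+L\alpha\sigma^2\right).
$$

*Proof.* Put $\delta=1-\beta$ and $n=\lfloor\delta^{-1/2}\rfloor$. Cut $[k]$ into consecutive blocks of length $n$, the last possibly shorter. Fix a block $B$ and a coordinate $j$, and write $w_i=(W_i)_{jj}$.

We claim that $\sum_{i\in B}w_i\ge1/8$. If $k\in B$, or if $j\notin J_i$ for some $i\in B$, then one of the weights is at least $1$. Otherwise $B$ has length $n$, and the recursion for $T_i$ shows that its $t$-th weight from the end is at least $1-\beta^t\ge1-e^{-t\delta}\ge t\delta/2$. The sum is then at least $\delta n(n+1)/4\ge\delta(n+1)^2/8\ge1/8$.

Now $\max_B|g^i_j|\le\min_B|g^i_j|+\sum_{i\in B}|g^{i+1}_j-g^i_j|$. The claim and Cauchy–Schwarz give

$$
\max_{i\in B}|g^i_j|^2\le16\sum_{i\in B}w_i|g^i_j|^2+2n\sum_{i\in B}|g^{i+1}_j-g^i_j|^2.
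$$

Multiply by $n$, sum over blocks and coordinates, and use smoothness:

$$
\sum_{i=1}^k\|g^i\|^2\le16n\sum_{i=1}^k\langle g^i,W_ig^i\rangle+2n^2L^2\sum_{i=1}^k\|x^{i+1}-x^i\|^2.
$$

Update (2) gives $\|x^{i+1}-x^i\|^2\le\alpha^2(\|\tilde m^i\|^2+\|\tilde g^i\|^2)$. By convexity, $\|\tilde m^i\|^2\le\beta\|\tilde m^{i-1}\|^2+\delta\|\tilde g^i\|^2$, so $\sum_{i\le k}\|\tilde m^i\|^2\le\sum_{i\le k}\|\tilde g^i\|^2$. Taking expectations and using (7),

$$
G_k\le16n\left(\frac{2\Delta}{k\alpha}+8L\alpha\sigma^2\right)+4n^2L^2\alpha^2(G_k+\sigma^2).
$$

By (4), $L\alpha\le\delta/3$, so $4n^2L^2\alpha^2\le\frac43L\alpha<\frac12$. Rearranging proves the bound. ∎

## C. Limitations

Like the original theorem, our results concern SGDM combined with SGD at a constant step size. They do not cover the combination of AdamW and signSGD used in FRUGAL's experiments. We have not optimized the numerical constants for update (2).
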